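\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{mathDef}{Definition}
\newtheorem{mathRem}[mathDef]{Remark}
\theoremstyle{plain}
\newtheorem{mathLem}[mathDef]{Lemma}
\newtheorem{mathProp}[mathDef]{Proposition}
\newtheorem{mathThm}[mathDef]{Theorem}
\newtheorem{mathCor}[mathDef]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Sh}{Sh}

\begin{document}

\title{Exact PolynomialSHAP in Near-Linear Time, with a Matching Lower Bound}
\author{Claude}
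\date{Autonomous unpublished manuscript}

\begin{abstract}
The qSHAP method explains a parametrized quantum circuit by computing Baseline SHAP values of a polynomial in rank-one form. For \(n\) features and degree \(r\), its subroutine PolynomialSHAP takes \(\Oh(n^r)\) operations per term. Later techniques can be adapted to take \(\Ot(nr)\). We compute all \(n\) values exactly with \(\Ot(n+r\min\{r,d\})\) operations per term, where \(d\le n\) counts the distinct weighted differences between input and base value. For \(p\) terms and \(5\le r\le\sqrt n\) we prove unconditionally that \(\Theta(pn\log r)\) nonscalar operations are necessary and sufficient. As a consequence of the upper bound, all Shapley--Shubik indices of a voting game of total weight \(W\) can be found with \(\Ot(W^{3/2})\) operations, where the previous bound was quadratic in \(W\).
\end{abstract}

\maketitle

\section{Introduction}

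Feature attributions tell the developers and users of a machine learning model which inputs are responsible for a prediction. Among them, SHAP values~\cite{Lundberg} are singled out by the axioms of cooperative game theory. Their definition involves exponentially many model evaluations, so exact computation has to rely on the structure of the model.

For parametrized quantum circuits (PQCs), Steinm\"uller, Schulz, Graf and Herr~\cite{qSHAP} proposed the algorithm qSHAP. It writes the output of the circuit as a finite Fourier series~\cite{Schuld}, replaces each mode by a Taylor polynomial, and explains the resulting model. That model has the following form.

\begin{mathDef}[Rank-one model]
\label{def:model}
A rank-one model with \(n\) features, \(p\) terms and degree \(r\ge2\) is a function
\begin{equation}
\label{eq:model}
f(y)=\sum_{i=1}^p g_i(\langle v_i,y\rangle),
\end{equation}
given by vectors \(v_i\in\R^n\) and by the coefficients of univariate polynomials \(g_i\) of degree at most \(r\). For an input \(x\) and a base value \(b\), the \emph{increments} of term \(i\) are the numbers \(w_{ih}=v_{ih}(x_h-b_h)\), \(h=1,\ldots,n\). We let \(d\) be the largest number of distinct nonzero increments within one term.
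\end{mathDef}

\begin{mathRem}
The choice \(g_i(u)=\lambda_iu^r\) gives the symmetric tensor \(\sum_i\lambda_iv_i^{\otimes r}\) treated in~\cite{qSHAP}. Kernel machines with a polynomial kernel and one-hidden-layer networks with polynomial activations are also rank-one models.
\end{mathRem}

The main result of~\cite{qSHAP}, PolynomialSHAP, is a closed formula for the Baseline SHAP values of such a tensor. It is a sum over multi-indices and takes \(\Oh(n^r)\) operations per term. This is a serious restriction for qSHAP, because accurate Taylor approximations need large degrees.

We replace this bound by \(\Ot(n+r\min\{r,d\})\), where \(\Ot\) hides polylogarithmic factors (Theorem~\ref{thm:upper}). For \(5\le r\le\sqrt n\), the number of nonscalar operations that we use is optimal up to a constant factor (Theorem~\ref{thm:lower}). For large degrees, the Strong Exponential Time Hypothesis (SETH) rules out a dependence \(r^{1-\epsilon}\) (Proposition~\ref{prop:seth}).

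\section{Literature Review}

Polynomial running time is no longer the relevant benchmark for this problem. It follows from the reduction of SHAP values to expectations under product distributions by Van den Broeck et al.~\cite{Broeck}, and also from algorithms for tensor networks~\cite{TNSHAP}. Access to the representation \eqref{eq:model} matters here. Uribarri and Matakos~\cite{Uribarri} show that an exact method which only evaluates the model needs at least \(\binom{n}{\lceil r/2\rceil}\) evaluations on games of interaction order \(r\le n\).

The closest algorithms concern product games and voting games. Mohammadi et al.\ compute all values of a product game with \(\Oh(n^2)\) operations~\cite{PKeX}. Their later method QuadraSHAP applies quadrature to Owen's integral~\cite{Owen} at a cost of \(\Oh(n)\) per node~\cite{Quadra}. For voting games with quota \(Q\), Kakimura and Terai~\cite{KT} use fast power series arithmetic to obtain all Shapley--Shubik indices with \(\Oh(n+\min\{n,Q\}Q\log Q)\) operations.

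These works do not treat \eqref{eq:model}, but their techniques can be adapted to it. One term is the image of a product game over power series of length \(r+1\) under a linear functional (Lemma~\ref{lem:series}). This is the exponential trick that Saxena~\cite{Saxena} uses for powers of linear forms. Running QuadraSHAP on such series costs \(\Ot(nr\min\{n,r\})\), and fast polynomial products bring this down to \(\Ot(nr)\). We know of no better bound, so we take \(\Ot(nr)\) as the state of the art. Any method that handles one series per feature has this cost. Our bound is never larger, up to logarithms, and it is smaller by a factor of about \(\min\{r,\,n/\min\{r,d\}\}\).

Several tools are borrowed. Computing a long product through its logarithm is the idea of~\cite{JinWu,KT}. The differential system in Proposition~\ref{prop:ode} is a one-parameter restriction of the classical system for Euler-type (Lauricella) hypergeometric integrals. We solve it by the divide-and-conquer scheme of~\cite{BCOSSS} together with fast Cauchy matrix products~\cite{Gerasoulis}. The unconditional lower bound uses the method by which Baur and Strassen~\cite{BS} treated \(\sum_hy_h^r\). The conditional one follows the familiar link between Shapley values and counting knapsack solutions~\cite{DP}.

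\section{Review of Baseline SHAP and Fast Arithmetic}

\subsection{SHAP}

For \(S\subseteq[n]=\{1,\ldots,n\}\), let \(y_S\) agree with \(x\) on \(S\) and with \(b\) elsewhere. The Baseline SHAP (BS) value of feature \(e\) is
\begin{equation}
\label{eq:bs}
\begin{split}
\Sh(e)=\sum_{S\subseteq[n]\setminus\{e\}}&\frac{|S|!\,(n-1-|S|)!}{n!}\\
&\times\bigl(f(y_{S\cup\{e\}})-f(y_S)\bigr).
\end{split}
\end{equation}
It is linear in \(f\), so the terms of \eqref{eq:model} can be handled one at a time.

\subsection{Cost of Exact Computation}

We count arithmetic operations and comparisons in a field \(\K\), which is either \(\R\) or \(\F_q\) for a prime \(q>r\). Lemma~\ref{lem:series} shows that \(\Sh(e)\) is a polynomial in the data with coefficients in \(\Z[1/r!]\). It therefore makes sense over \(\F_q\), where it gives the residue of the rational BS value.

A straight-line program is a fixed sequence of operations \(+,-,\times,\div\) on the inputs and on arbitrary constants. Its \emph{nonscalar} cost is the number of operations when additions, subtractions and multiplications by constants are free~\cite{BCS}.

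Let \(\M(k)=\Oh(k\log k\log\log k)\) bound the cost of multiplying polynomials of degree less than \(k\) over a commutative ring, with \(\M(k)/k\) nondecreasing. We use three standard facts~\cite{GG,BCS}.
\begin{enumerate}
\item[(F1)] The inverse, logarithm and exponential of a power series modulo \(z^k\) cost \(\Oh(\M(k))\). The last two require \(1,\ldots,k-1\) to be invertible.
\item[(F2)] Over a commutative ring, each of the following costs \(\Oh(\M(k)\log 2k)\): expanding \(D=\prod_{j\le k}(Y-u_j)\), expanding \(\sum_j\xi_jD/(Y-u_j)\), and evaluating a polynomial of degree at most \(k\) at \(k\) points.
\item[(F3)] Over \(\R\), a product has nonscalar cost \(\Oh(k)\). The nonscalar costs in (F1) and (F2) are \(\Oh(k)\) and \(\Oh(k\log 2k)\), respectively.
\end{enumerate}

\section{Extending PolynomialSHAP}

\subsection{Mathematical Results}

Fix one term \(g(\langle v,y\rangle)\) with increments \(w_1,\ldots,w_n\). Put \(s=\langle v,b\rangle\) and \(P_k=\sum_hw_h^k\). Define a linear functional \(L\) on power series in \(z\) by \(L(z^k)=g^{(k)}(s)\). It only reads the coefficients up to \(z^r\).

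\begin{mathLem}[Generating series]
\label{lem:series}
Let \(a_h=\exp(w_hz)-1\). Then \(\Sh(e)=L(\phi_e)\), where
\begin{equation}
\label{eq:phi}
\phi_e(z)=\int_0^1a_e\prod_{h\ne e}(1+ta_h)\,\dd t .
\end{equation}
As a polynomial in \(v,x,b\) and the coefficients of \(g\), the value \(\Sh(e)\) has coefficients in \(\Z[1/r!]\).
\end{mathLem}

There are two ways to avoid computing all \(n\) series \(\phi_e\). The first uses the fact that the values of all features lie on one polynomial curve. Define polynomials \(\kappa_k(t)\) and \(E_j(t)\) by
\begin{align}
\sum_{k\ge1}\kappa_k(t)z^k&=\log\bigl(1+t(\exp(z)-1)\bigr),\label{eq:kappa}\\
\sum_{j\ge0}E_j(t)z^j&=\exp\Bigl(\sum_{k\ge1}\kappa_k(t)P_kz^k\Bigr).\label{eq:E}
\end{align}
Thus \(k!\,\kappa_k(t)\) is the \(k\)-th cumulant of a Bernoulli variable with mean \(t\).

\begin{mathProp}[Power sum formula]
\label{prop:curve}
For every feature \(e\) we have \(\Sh(e)=\sum_{k=1}^rc_kw_e^k\), where
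\begin{equation}
\label{eq:ck}
c_k=\sum_{j=0}^{r-k}g^{(j+k)}(s)\int_0^1\kappa_k'(t)E_j(t)\,\dd t .
\end{equation}
The \(c_k\) depend on the increments only through \(P_1,\ldots,P_{r-1}\). Every integrand in \eqref{eq:ck} has degree less than \(r\).
\end{mathProp}

The second way exploits repeated increments. A feature with increment zero has \(\phi_e=0\), and features with equal increments have the same series. Relabel the features so that \(w_1,\ldots,w_d\) are the distinct nonzero increments of the term, and let \(m_j\) be the multiplicity of \(w_j\). Put \(u_j=a_j/z\) and \(\eta_j=u_j'/u_j\). Since \(u_j(0)=w_j\), the series \(u_j\) and their pairwise differences are invertible.

\begin{mathProp}[Differential system]
\label{prop:ode}
The series \(\phi_1,\ldots,\phi_d\) vanish at \(z=0\) and satisfy
\begin{equation}
\label{eq:ode}
\begin{split}
\phi_j'={}&w_j\exp(P_1z)\\
&+\sum_{\substack{k\le d\\k\ne j}}m_k(\eta_k-\eta_j)\frac{u_j\phi_k-u_k\phi_j}{u_j-u_k}.
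\end{split}
\end{equation}
\end{mathProp}

The size of this system does not depend on \(n\), and its coefficients have no pole at \(z=0\). Its matrix is dense, but the Cauchy structure allows us to apply it in time near-linear in \(d\). The two propositions lead to the main result.

\begin{mathThm}[Fast PolynomialSHAP]
\label{thm:upper}
All \(n\) BS values of a rank-one model can be computed exactly over \(\K\) in each of the following ways.
\begin{enumerate}
\item[(a)] By a straight-line program with
\[
\Oh\Bigl(p\,\M(r)\Bigl(\frac nr\log r+r\Bigr)\Bigr)
\]
operations. Over \(\R\) there is such a program with nonscalar cost \(\Oh(p(n\log r+r^2))\).
\item[(b)] By an algorithm with \(\Ot(p(n+rd))\) operations.
\end{enumerate}
Hence \(\Ot(p(n+r\min\{r,d\}))\) operations suffice.
\end{mathThm}

The factor \(\log r\) in the nonscalar cost cannot be avoided, even if only one feature is to be explained.

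\begin{mathThm}[Lower bound]
\label{thm:lower}
Let \(n>r\ge5\). Every straight-line program over \(\R\) or \(\C\) that computes \(\Sh(1)\) for rank-one models has nonscalar cost at least
\begin{equation}
\tfrac13\,p\,(n-r)\log_2(r-3).
\end{equation}
This remains true if we fix \(g_i(u)=u^r\), \(x=(1,\ldots,1)\) and \(b=0\), so that the \(v_i\) are the only inputs. For \(5\le r\le\sqrt n\), the nonscalar complexity of one BS value, and of all BS values, is therefore \(\Theta(pn\log r)\).
\end{mathThm}

At the other extreme the degree is much larger than the number of features. A single power \(u^r\) can be evaluated with \(\Oh(\log r)\) multiplications, so one might hope to explain it in time sublinear in \(r\). The next statement concerns bit operations. Its output is a single residue, so the obstacle is not the length of the answer.

\begin{mathProp}[Large degrees]
\label{prop:seth}
Consider the following problem. Given a prime \(q\ge3\) and \(v,x,b\in\F_q^n\), compute \(\Sh(1)\in\F_q\) for \(f(y)=\langle v,y\rangle^r\) with \(r=q-1\). It can be solved in time \(\Ot(nr)\). Under SETH it cannot be solved deterministically in time \(r^{1-\epsilon}2^{o(n)}\) for any \(\epsilon>0\).
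\end{mathProp}

The proofs are given in the appendices.

\subsection{Algorithmic Description and Runtime}

Algorithm~\ref{alg:fast} treats one term. The outputs for the \(p\) terms are added.

\begin{algorithm}[H]
\caption{BS values of \(g(\langle v,y\rangle)\)}
\label{alg:fast}
\begin{algorithmic}[1]
\Require coefficients of \(g\), vectors \(v,x,b\).
\State Compute \(s\), the increments, and \(g^{(k)}(s)\) for \(k\le r\).
\State Sort the increments to find \(d\) and \(m_1,\ldots,m_d\).
\If{\(d\ge r\)}
  \State Compute \(P_1,\ldots,P_{r-1}\).
  \For{\(\tau=0,\ldots,r-1\)}
    \State Expand \eqref{eq:E} at \(t=\tau\) modulo \(z^r\).
    \State Evaluate the integrands of all \(c_k\) at \(\tau\).
  \EndFor
  \State Obtain \(c_1,\ldots,c_r\) by exact quadrature.
  \State \Return the values of \(\sum_kc_ku^k\) at \(w_1,\ldots,w_n\).
\Else
  \State Solve \eqref{eq:ode} for \(\phi_1,\ldots,\phi_d\) modulo \(z^{r+1}\).
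  \State \Return \(L(\phi_j)\) for each feature with increment \(w_j\), and \(0\) for the remaining features.
\EndIf
\end{algorithmic}
\end{algorithm}

The first branch touches the features only twice, when it forms the power sums and when it evaluates the curve. Both steps are done in blocks of \(r\) features. The work between them is \(\Ot(r^2)\), whatever the value of \(n\). In the second branch the features enter only through their multiplicities.

\subsection{Open Issues and Further Direction}

The bounds above do not settle the range \(r>\sqrt n\) with many distinct increments. We do not know whether \(\Ot(n+r)\) is attainable there. We also make no claim about floating-point stability, since all results concern exact arithmetic.

The authors of~\cite{qSHAP} ask for efficient rank-one approximations of PQCs. A standard rank argument shows that these cannot exist for all circuits. Take \(n=2k\) qubits, rotate qubit \(h\) by \(R_x(y_h)\), and use \(k\) Toffoli gates to write the inner product modulo two of the two halves into an extra qubit. Each Toffoli gate is a product of a constant number of two-qubit gates. Let the output be the expectation of \(Z\) on the extra qubit, and let \(b=0\), \(x=(\pi,\ldots,\pi)\).

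Indexed by the two halves of \(S\), the outputs at the points \(y_S\) form an \(N\times N\) Hadamard matrix with \(N=2^k\). The corresponding matrix of a rank-one model has rank \(\rho\le p(r+1)\), because \(g_i(u+u')\) is a sum of \(r+1\) products of a function of \(u\) and a function of \(u'\). All singular values of the Hadamard matrix equal \(\sqrt N\), so the squared Frobenius distance between the two matrices is at least \(N(N-\rho)\). An entrywise error of at most \(1/2\) thus forces \(p(r+1)\ge\frac34\,2^{n/2}\). It remains to identify useful circuit families for which \(p\) is small.

\section{Examples and Applications}

\subsection{Low Degrees}

We have \(\kappa_1=t\), \(\kappa_2=t(1-t)/2\) and \(\kappa_3=t(1-t)(1-2t)/6\). For \(g(u)=u^2\), Proposition~\ref{prop:curve} gives \(\Sh(e)=(2s+P_1)w_e\), which agrees with the formula for quadratic forms in~\cite{qSHAP}. For \(g(u)=u^3\) it gives
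\[
\Sh(e)=\Bigl(3s^2+3sP_1+P_1^2+\frac{P_2}2\Bigr)w_e-\frac{P_1}2w_e^2 .
\]
These values add up to \((s+P_1)^3-s^3\), as they must.

\subsection{Runtime for qSHAP}

Suppose that a circuit has \(N_\omega\) active Fourier modes and that each is expanded to order \(r\). The whole Taylor polynomial of a mode is one term of \eqref{eq:model}. The polynomial step of qSHAP therefore drops from \(\Oh(N_\omega n^r)\) to \(\Ot(N_\omega(n+r^2))\).

For black-and-white images, encoded by the angles \(0\) and \(\theta\) without re-uploading, every increment lies in \(\{0,\pm\theta\}\). Then \(d\le2\) and the cost is \(\Ot(N_\omega(n+r))\). The sampling and Fourier steps are unchanged. An untruncated complex mode is itself a product game, so the formula of~\cite{Quadra} offers another way to explain it.

\subsection{Quantized Models}

Because Theorem~\ref{thm:upper}(b) is near-linear in the degree, it also applies to activations that are not polynomials.

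\begin{mathCor}
\label{cor:quant}
Let \(f(y)=\sum_{i=1}^pG_i(\langle v_i,y\rangle)\) with arbitrary functions \(G_i:\R\to\R\). Suppose that the increments are integers with \(\sum_h|w_{ih}|\le W\) for all \(i\), where \(W\ge2\) is an integer. Then all BS values can be computed exactly from \(W+1\) values of each \(G_i\), using
\[
\Ot(p(n+dW))\subseteq\Ot(p(n+W^{3/2}))
\]
operations.
\end{mathCor}

For example, if \(|w_{ih}|\le B\), the cost is \(\Ot(pnB^2)\). A one-hidden-layer network with weights and inputs of bounded precision is thus explained exactly with a number of operations near-linear in its size, whatever its activation function.

\subsection{Weighted Voting}

The Shapley--Shubik index is the Shapley value of the game in which \(S\) has worth \(1\) if \(\sum_{h\in S}w_h\ge Q\), and worth \(0\) otherwise.

\begin{mathCor}
\label{cor:voting}
Consider \(n\) voters with positive integer weights that take \(d\) distinct values and add up to \(W\). For any quota, all Shapley--Shubik indices can be computed exactly with \(\Ot(dW)\subseteq\Ot(W^{3/2})\) arithmetic operations, or with \(\Ot(ndW)\) bit operations.
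\end{mathCor}

When the quota is a fixed fraction of \(W\), as in a majority vote, the algorithm of~\cite{KT} uses \(\Oh(nW\log W)\) arithmetic operations. Up to logarithms, Corollary~\ref{cor:voting} saves a factor \(n/d\) and lowers the worst case from \(W^2\) to \(W^{3/2}\). For quotas much smaller than \(W\), the bound of~\cite{KT} can be the better one.

\section{Conclusion}

Exact BS values of a rank-one model can be computed in time near-linear in the size of the model whenever \(r\le\sqrt n\) or the number of distinct increments is bounded. In the first case, for \(r\ge5\), the nonscalar complexity is \(\Theta(pn\log r)\). The remaining obstacle for qSHAP is the number of terms needed to describe a circuit.

\onecolumngrid
\appendix

\section{Proofs of Lemma~\ref{lem:series} and Propositions~\ref{prop:curve} and~\ref{prop:ode}}

In this appendix the field is \(\R\). Series in \(z\) are formal, and integrals over \(t\) are taken coefficient by coefficient.

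\begin{proof}[Proof of Lemma~\ref{lem:series}]
Taylor's formula gives \(L(\exp(uz))=g(s+u)\) for every \(u\). Hence \(f(y_S)=L\bigl(\prod_{h\in S}(1+a_h)\bigr)\), and for \(e\notin S\),
\[
f(y_{S\cup\{e\}})-f(y_S)=L\Bigl(a_e\prod_{h\in S}(1+a_h)\Bigr).
\]
The weight of \(S\) in \eqref{eq:bs} equals \(\int_0^1t^{|S|}(1-t)^{n-1-|S|}\,\dd t\). Moreover,
\[
\sum_{S\subseteq[n]\setminus\{e\}}t^{|S|}(1-t)^{n-1-|S|}\prod_{h\in S}(1+a_h)=\prod_{h\ne e}(1+ta_h).
\]
This proves \(\Sh(e)=L(\phi_e)\).

Expanding the product yields \(\phi_e=\sum_{T\ni e}|T|^{-1}\prod_{h\in T}a_h\). Every \(a_h\) is divisible by \(z\), so only sets with \(|T|\le r\) contribute modulo \(z^{r+1}\). The coefficients of \(a_h\) up to \(z^r\) lie in \(\Z[1/r!][w_h]\), and the last claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Substitute \(w_hz\) for \(z\) in \eqref{eq:kappa}. Summing over \(h\) and exponentiating gives the first identity below. Differentiating in \(t\) with \(h=e\) gives the second:
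\[
\prod_{h=1}^n(1+ta_h)=\sum_{j\ge0}E_j(t)z^j,\qquad
\frac{a_e}{1+ta_e}=\sum_{k\ge1}\kappa_k'(t)w_e^kz^k .
\]
The product of the left-hand sides is the integrand of \eqref{eq:phi}. Therefore
\[
\Sh(e)=\sum_{k\ge1}\sum_{j\ge0}w_e^k\,L(z^{j+k})\int_0^1\kappa_k'(t)E_j(t)\,\dd t .
\]
Terms with \(j+k>r\) vanish, which gives \eqref{eq:ck}. Only \(E_0,\ldots,E_{r-1}\) occur, and they involve only \(P_1,\ldots,P_{r-1}\).

In \(\log(1+t(\exp(z)-1))\) and in \(\prod_h(1+ta_h)\), the coefficient of \(t^l\) is divisible by \(z^l\). Thus \(\deg\kappa_k\le k\) and \(\deg E_j\le j\). The integrands have degree at most \(k-1+j\le r-1\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ode}]
We have \(\phi_j(0)=0\) because \(z\) divides \(a_j\). For the moment, regard \(a_1,\ldots,a_d\) as indeterminates, write \(\partial_k=\partial/\partial a_k\), and set
\[
\Pi(t)=\prod_{k=1}^d(1+ta_k)^{m_k},\qquad
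I_j=\int_0^1\frac{\Pi(t)}{1+ta_j}\,\dd t,\qquad \phi_j=a_jI_j .
\]
All of these are polynomials, since \(m_j\ge1\). For \(k\ne j\),
\[
\partial_k\phi_j=m_ka_j\int_0^1\frac{t\,\Pi(t)}{(1+ta_j)(1+ta_k)}\,\dd t .
\]
The identity \((a_j-a_k)t=(1+ta_j)-(1+ta_k)\) now gives
\begin{equation}
\label{eq:offdiag}
(a_j-a_k)\,a_k\partial_k\phi_j=m_ka_ja_k(I_k-I_j)=m_k(a_j\phi_k-a_k\phi_j).
\end{equation}
A change of variables shows that \(\phi_j(\sigma a_1,\ldots,\sigma a_d)=\int_0^\sigma a_j\Pi(t)(1+ta_j)^{-1}\,\dd t\). Differentiating at \(\sigma=1\), we obtain
\begin{equation}
\label{eq:euler}
\sum_{k=1}^da_k\partial_k\phi_j=\frac{a_j\Pi(1)}{1+a_j}.
\end{equation}

Now substitute \(a_k=\exp(w_kz)-1=zu_k\). Then \(a_k'=(z^{-1}+\eta_k)a_k\), and the chain rule yields
\[
\phi_j'=\sum_{k=1}^d(z^{-1}+\eta_k)\,a_k\partial_k\phi_j
=(z^{-1}+\eta_j)\sum_{k=1}^da_k\partial_k\phi_j+\sum_{k\ne j}(\eta_k-\eta_j)\,a_k\partial_k\phi_j .
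\]
By \eqref{eq:euler}, the first term on the right is \(a_j'\Pi(1)/(1+a_j)=w_j\exp(P_1z)\). Dividing \eqref{eq:offdiag} by \(z(u_j-u_k)\) turns the second term into the sum in \eqref{eq:ode}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

It suffices to treat one term. The increments and \(s\) cost \(\Oh(n)\) operations. If \(g(u)=\sum_l\gamma_lu^l\), then
\[
g^{(k)}(s)=\sum_{l\ge k}(l!\,\gamma_l)\frac{s^{l-k}}{(l-k)!}.
\]
All these derivatives are thus obtained from the powers of \(s\) and one polynomial product.

\begin{proof}[Proof of part (a)]
The program has three steps.

\emph{Power sums.} Split the features into \(\lceil n/r\rceil\) blocks of size at most \(r\). For a block \(H\), compute \(D_H(z)=\prod_{h\in H}(1-w_hz)\) by (F2). Then use (F1) to expand
\[
-z\,\frac{D_H'(z)}{D_H(z)}=\sum_{k\ge1}\Bigl(\sum_{h\in H}w_h^k\Bigr)z^k
\]
modulo \(z^r\). Adding over the blocks gives \(P_1,\ldots,P_{r-1}\). The cost is \(\Oh(\M(r)\log r)\) per block.

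\emph{Coefficients.} Let \(\rho_0,\ldots,\rho_{r-1}\) be the integrals over \([0,1]\) of the Lagrange basis polynomials for the nodes \(0,\ldots,r-1\). They can be computed with \(\Oh(r^2)\) operations. The resulting quadrature rule is exact in degrees less than \(r\), so Proposition~\ref{prop:curve} gives
\[
c_k=\sum_{\tau=0}^{r-1}\rho_\tau\,\kappa_k'(\tau)\sum_{j=0}^{r-k}g^{(j+k)}(s)E_j(\tau).
\]
Fix \(\tau\). The numbers \(\kappa_k(\tau)\) for \(k\le r\) come from one series logarithm. The numbers \(\kappa_k'(\tau)\) are the coefficients of \((\exp(z)-1)/(1+\tau(\exp(z)-1))\), so they come from one series division. The numbers \(E_j(\tau)\) come from one series exponential. Finally, the inner sum for \(c_k\) is the coefficient of \(z^{r-k}\) in
\[
\Bigl(\sum_{l=0}^rg^{(l)}(s)z^{r-l}\Bigr)\Bigl(\sum_{j=0}^{r-1}E_j(\tau)z^j\Bigr).
\]
Each node thus costs \(\Oh(\M(r))\), and the step costs \(\Oh(r\M(r))\).

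\emph{Evaluation.} Evaluate \(\sum_kc_ku^k\) on each block by (F2), at a cost of \(\Oh(\M(r)\log r)\) per block.

The three costs add up to the stated bound. Every series that is inverted has constant term \(1\), and every polynomial divisor is monic. The only other divisions are by integers whose prime factors are at most \(r\). Hence no branching is needed, and the identities remain valid in \(\F_q\). Over \(\R\), (F3) bounds the nonscalar cost by \(\Oh(r\log r)\) per block and \(\Oh(r)\) per node. Together with the preprocessing this is \(\Oh(n\log r+r^2)\).
\end{proof}

For part (b) we need the fast Cauchy product of~\cite{Gerasoulis} over a ring of truncated series.

\begin{mathLem}
\label{lem:cauchy}
Let \(u_1,\ldots,u_d\in\K[z]/(z^\sigma)\) have distinct constant terms. For a vector \(\xi\) over this ring, the \(d\) sums
\[
C(\xi)_j=\sum_{k\ne j}\frac{\xi_k}{u_j-u_k}
\]
can be computed with \(\Oh(\M(\sigma)\M(d)\log 2d)\) operations in \(\K\).
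\end{mathLem}

\begin{proof}
Put \(D(Y)=\prod_k(Y-u_k)\), \(D_j=D/(Y-u_j)\) and \(N=\sum_k\xi_kD_k\). Primes denote derivatives in \(Y\). We have
\[
D'(u_j)=D_j(u_j),\qquad D''(u_j)=2D_j'(u_j),\qquad D_k'(u_j)=\frac{D'(u_j)}{u_j-u_k}\quad(k\ne j).
\]
The element \(D'(u_j)\) is invertible. So is \(2\), because \(q>r\ge2\). Hence
\[
C(\xi)_j=\frac{N'(u_j)-\frac12\xi_jD''(u_j)}{D'(u_j)} .
\]
By (F2), computing \(D\), \(N\) and all required values takes \(\Oh(\M(d)\log2d)\) ring operations. There are \(d\) further inversions. Each ring operation or inversion costs \(\Oh(\M(\sigma))\).
\end{proof}

\begin{proof}[Proof of part (b)]
Sorting finds the distinct increments and their multiplicities with \(\Oh(n\log n)\) comparisons. If all increments vanish, so do all BS values. Otherwise write \eqref{eq:ode} as \(\phi'=w\exp(P_1z)+A(z)\phi\), where \(w=(w_1,\ldots,w_d)\) and \(A\) is a \(d\times d\) matrix of power series. Denote the coefficient of \(z^k\) by a superscript \([k]\). Since \(\phi^{[0]}=0\),
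\begin{equation}
\label{eq:rec}
k\,\phi^{[k]}=\frac{P_1^{k-1}}{(k-1)!}\,w+\sum_{l=1}^{k-1}A^{[k-1-l]}\phi^{[l]},\qquad 1\le k\le r .
\end{equation}
Only \(A\) modulo \(z^{r-1}\) occurs here, and it depends only on the \(u_j\) modulo \(z^r\). We therefore replace \(u_j\) by the polynomial \(\sum_{k=1}^rw_j^kz^{k-1}/k!\), and we compute the corresponding \(\eta_j\) modulo \(z^r\). This costs \(\Oh(d\M(r))\).

The denominators in \eqref{eq:rec} are products of integers at most \(r\), increments \(w_j\), and differences \(w_j-w_k\). Over \(\F_q\), lift the increments to integers in \([0,q)\), so that equal residues have equal lifts. All denominators are then prime to \(q\). Hence \eqref{eq:rec} also holds over \(\F_q\).

We never form \(A\). With entrywise products inside \(C\), expanding the numerator in \eqref{eq:ode} shows that for every vector \(\xi\),
\[
(A\xi)_j=u_j\,C(m\eta\xi)_j-u_j\eta_j\,C(m\xi)_j-\xi_j\,C(m\eta u)_j+\eta_j\xi_j\,C(mu)_j .
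\]
By Lemma~\ref{lem:cauchy}, the product \(A\xi\) modulo \(z^\sigma\) costs \(\Oh(\M(\sigma)\M(d)\log2d)\) for every \(\sigma\le r\).

To solve \eqref{eq:rec}, keep an accumulator for each \(k\in\{1,\ldots,r\}\), initialized with the first term on the right-hand side. The procedure \(\textsc{Solve}(\lambda,\mu)\) finds \(\phi^{[k]}\) for \(\lambda\le k<\mu\). It assumes that the accumulators of these indices already contain the summands with \(l<\lambda\). If \(\mu=\lambda+1\), it divides the accumulator by \(\lambda\). Otherwise it sets \(\nu=\lfloor(\lambda+\mu)/2\rfloor\) and proceeds as follows.
\begin{enumerate}
\item Call \(\textsc{Solve}(\lambda,\nu)\).
\item Compute \(A\sum_{\lambda\le l<\nu}\phi^{[l]}z^{l-\lambda}\) modulo \(z^{\mu-\lambda}\). For \(\nu\le k<\mu\), add its coefficient of \(z^{k-1-\lambda}\) to accumulator \(k\).
\item Call \(\textsc{Solve}(\nu,\mu)\).
\end{enumerate}
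Step 2 adds exactly the summands with \(\lambda\le l<\nu\), so the assumption holds for the call in step 3. By induction, \(\textsc{Solve}(1,r+1)\) returns \(\phi\) modulo \(z^{r+1}\).

On each of the \(\Oh(\log r)\) levels of the recursion, the lengths \(\mu-\lambda\) add up to at most \(r\). The total cost is therefore \(\Oh(\M(r)\M(d)\log r\log2d)\). Applying \(L\) to the \(d\) series and distributing the results to the features costs \(\Oh(rd+n)\).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use three classical results over \(\C\); see~\cite[Chapters 7 and 8]{BCS}. The degree of an affine algebraic set is the sum of the degrees of its irreducible components. For a finite set it is the number of points.
\begin{enumerate}
\item[(i)] If a polynomial has a program of nonscalar cost \(\ell\), then all its first partial derivatives together have a program of nonscalar cost at most \(3\ell\)~\cite{BS}.
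\item[(ii)] If a polynomial map has a program of nonscalar cost \(\ell\), then its graph has degree at most \(2^\ell\)~\cite{Strassen}.
\item[(iii)] B\'ezout's inequality holds: \(\deg(X\cap X')\le\deg X\cdot\deg X'\).
\end{enumerate}
The gradient of a BS value couples all features. The next lemma shows that it decouples once \(r-1\) power sums vanish. Define the Bernoulli numbers by \(z\exp(z)/(\exp(z)-1)=\sum_kB_kz^k/k!\).

\begin{mathLem}
\label{lem:grad}
Let \(r\ge5\), and let \(\psi(w_1,\ldots,w_n)\) be the value \(\Sh(1)\) for \(g(u)=u^r\) and \(s=0\). At every point \(w\in\C^n\) with
\begin{equation}
\label{eq:slice}
w_1=1,\qquad \sum_{h=2}^nw_h^k=0\quad(1\le k\le r-1),
\end{equation}
we have \(\partial\psi/\partial w_h=R(w_h)\) for all \(h\ge2\), where
\[
R(u)=\sum_{k=1}^{r-1}k\binom rkB_k\,u^{k-1}.
\]
The degree \(\delta\) of \(R\) is at least \(r-3\).
\end{mathLem}

\begin{proof}
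Let \([z^r]\) denote coefficient extraction. By Lemma~\ref{lem:series}, for \(w_1=1\),
\[
\psi=r!\,[z^r]\,(\exp(z)-1)\int_0^1\widehat E\,\dd t,\qquad
\widehat E=\prod_{h\ge2}(1+ta_h)=\exp\Bigl(\sum_{k\ge1}\kappa_k(t)z^k\sum_{h\ge2}w_h^k\Bigr).
\]
For \(h\ge2\) we have \(\partial\widehat E/\partial w_h=\widehat E\sum_kk\,\kappa_k(t)w_h^{k-1}z^k\). At a point satisfying \eqref{eq:slice}, \(\widehat E\equiv1\) modulo \(z^r\). Hence
\[
\frac{\partial\psi}{\partial w_h}=\sum_{k=1}^{r-1}\frac{r!}{(r-k)!}\,k\,w_h^{k-1}\int_0^1\kappa_k(t)\,\dd t .
\]
Direct integration gives
\[
\int_0^1\log\bigl(1+t(\exp(z)-1)\bigr)\,\dd t=\frac{z\exp(z)}{\exp(z)-1}-1 ,
\]
so \(\int_0^1\kappa_k(t)\,\dd t=B_k/k!\). This proves the formula for \(R\). One of \(r-1\) and \(r-2\) is even, and Bernoulli numbers of even index are nonzero. Thus \(\delta\ge r-3\).
\end{proof}

\begin{mathLem}
\label{lem:count}
For \(n>r\ge5\) there are \(\beta_{r+1},\ldots,\beta_n\in\C\) such that the system formed by \eqref{eq:slice} and the equations \(R(w_h)=\beta_h\), \(r<h\le n\), has exactly \(\delta^{n-r}(r-1)!\) solutions in \(\C^n\).
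\end{mathLem}

\begin{proof}
Write \(\bar w=(w_{r+1},\ldots,w_n)\). Given \(\bar w\), the equations \eqref{eq:slice} prescribe the first \(r-1\) power sums of the \(r-1\) numbers \(w_2,\ldots,w_r\). By Newton's identities, this is equivalent to requiring that these numbers are the roots, with multiplicity, of a monic polynomial \(H_{\bar w}\) of degree \(r-1\). The coefficients of \(H_{\bar w}\) are polynomials in \(\bar w\).

For \(\bar w=(1,0,\ldots,0)\), the roots are the \(r\)-th roots of unity other than \(1\), which are distinct. So the discriminant of \(H_{\bar w}\) is a nonzero polynomial in \(\bar w\). Consequently the set
\[
V=\Bigl\{\bar w:\ \operatorname{disc}(H_{\bar w})\prod_{h>r}R'(w_h)=0\Bigr\}
\]
has dimension less than \(n-r\). Its image under \(\bar w\mapsto(R(w_h))_{h>r}\) is therefore not all of \(\C^{n-r}\). Choose \(\beta\) outside this image.

No solution \(\bar w\) of the equations \(R(w_h)=\beta_h\) lies in \(V\). Each polynomial \(R-\beta_h\) therefore has \(\delta\) simple roots, and there are \(\delta^{n-r}\) solutions \(\bar w\). For each of them, \(H_{\bar w}\) has distinct roots, which can be assigned to \(w_2,\ldots,w_r\) in \((r-1)!\) ways.
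\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A real program is also a complex one. Suppose that \(\Sh(1)\) has a program of nonscalar cost \(\ell\). Let \(\Gamma\) be the graph of the polynomial map that sends the inputs to the derivatives \(\partial\Sh(1)/\partial v_{ih}\). By (i) and (ii), \(\deg\Gamma\le2^{3\ell}\).

If \(x\), \(b\) and the coefficients of the \(g_i\) are inputs, intersect \(\Gamma\) with the linear equations \(x=(1,\ldots,1)\), \(b=0\) and \(g_i(u)=u^r\). By (iii), this does not increase the degree. On the resulting set \(\Sh(1)=\sum_i\psi(v_i)\), so the coordinate for \(\partial\Sh(1)/\partial v_{ih}\) equals \((\partial\psi/\partial w_h)(v_i)\).

For each \(i\), we impose two further groups of equations. The first is \eqref{eq:slice} for \(w=v_i\), whose degrees have product \((r-1)!\). The second sets the coordinate for \(\partial\Sh(1)/\partial v_{ih}\) equal to \(\beta_h\) for all \(h>r\). These equations are linear in the ambient space of \(\Gamma\).

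By Lemmas~\ref{lem:grad} and~\ref{lem:count}, the intersection is finite and has \((\delta^{n-r}(r-1)!)^p\) points. Now (iii) gives
\[
\bigl(\delta^{n-r}(r-1)!\bigr)^p\le2^{3\ell}\bigl((r-1)!\bigr)^p .
\]
Hence \(3\ell\ge p(n-r)\log_2\delta\ge p(n-r)\log_2(r-3)\).

If \(5\le r\le\sqrt n\), then \(n-r\ge4n/5\) and \(r^2\le n\). The lower bound then matches Theorem~\ref{thm:upper}(a) up to a constant factor.
\end{proof}

\section{Proof of Proposition~\ref{prop:seth}}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b) over \(\F_q\), since \(d\le n\) and a field operation costs a number of bit operations polylogarithmic in \(q\).

For the lower bound we use the following theorem of Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS}. Under SETH, for every \(\epsilon>0\) there is \(\gamma>0\) such that Subset Sum with \(n\) numbers and target \(T\) cannot be solved in time \(\Oh(T^{1-\epsilon}2^{\gamma n})\).

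Take an instance with numbers \(w_2,\ldots,w_n\in\{1,\ldots,T\}\) and add \(w_1=T+1\). Put \(v=(1,\ldots,1)\), \(b=(-T,0,\ldots,0)\) and \(x=b+w\). Then \(\langle v,y_S\rangle=\sum_{h\in S}w_h-T\).

Let \(q>n(T+1)\) be prime and let \(r=q-1\). Each \(\langle v,y_S\rangle\) has absolute value less than \(q\). By Fermat's little theorem, \(f(y_S)\) is congruent to \(0\) modulo \(q\) if \(\sum_{h\in S}w_h=T\), and to \(1\) otherwise. The first case never occurs when \(1\in S\). Thus \eqref{eq:bs} gives
\[
n!\,\Sh(1)\equiv J\pmod q,\qquad
J=\sum_{\substack{S\subseteq\{2,\ldots,n\}\\ \sum_{h\in S}w_h=T}}|S|!\,(n-1-|S|)!\,.
\]
The integer \(J\) does not depend on \(q\), and it is positive exactly when the instance has a solution. Also \(J\le n!<2^{n^2}\), so a positive \(J\) has fewer than \(n^2\) prime factors. Since \(n!\) is invertible modulo \(q\), the instance has a solution if and only if \(\Sh(1)\not\equiv0\) for one of the first \(n^2\) primes above \(X=n^5(T+1)\).

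For all large \(Y\), the interval \([Y-Y^{0.525},Y]\) contains a prime~\cite{BHP}. Because \(n^2\le X^{0.4}\), our primes are \(\Oh(X)\) and lie in an interval of length \(\Oh(n^2X^{0.525})\) above \(X\). Scanning this interval with a polynomial-time primality test~\cite{AKS} finds them in time \(T^{0.6}n^{\Oh(1)}\).

An algorithm with running time \(r^{1-\epsilon}2^{o(n)}\) would therefore solve Subset Sum in time \(T^{1-\min\{\epsilon,0.4\}}2^{o(n)}\). This contradicts the cited theorem.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:quant} and~\ref{cor:voting}}

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
Fix a term, and let \(s_0\) be the sum of \(\langle v_i,b\rangle\) and all negative increments. Every \(\langle v_i,y_S\rangle\) belongs to \(\{s_0,s_0+1,\ldots,s_0+W\}\). Fast interpolation~\cite{GG} finds, with \(\Ot(W)\) operations, a polynomial \(g_i\) of degree at most \(W\) that agrees with \(G_i\) on this set. Replacing \(G_i\) by \(g_i\) does not change \eqref{eq:bs}.

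Theorem~\ref{thm:upper}(b) with \(r=W\) now gives the bound \(\Ot(p(n+dW))\). The absolute values of \(d\) distinct nonzero integers add up to at least \(d^2/4\). Hence \(d\le2\sqrt W\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:voting}]
We may assume \(W\ge2\). Apply Corollary~\ref{cor:quant} with \(p=1\), \(v=w\), \(x=(1,\ldots,1)\), \(b=0\), and \(G_1\) the indicator function of \([Q,\infty)\). Since \(n\le W\), this gives the arithmetic bound.

For the bit bound we use Chinese remaindering, as suggested in~\cite{KT}. Each index multiplied by \(n!\) is an integer in \([0,n!]\). Take the first \(\lceil\log_2n!\rceil+1\) primes above \(W\), whose product exceeds \(n!\). By Chebyshev's estimates they have size \(\Ot(W)\), and a sieve finds them in time \(\Ot(W)\).

The interpolating polynomial has coefficients in \(\Z[1/W!]\). The interpolation and Theorem~\ref{thm:upper}(b) can therefore be carried out modulo each of these primes, with \(\Ot(dW)\) bit operations per prime. There are \(\Ot(n)\) primes. Fast Chinese remaindering~\cite{GG} then recovers the \(n\) integers with \(\Ot(n^2)\) bit operations, and \(n^2\le ndW\).
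\end{proof}

\end{document}
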